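# Cutsets, Codes and the Worst-Case Error of Variational Junction Tree Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction tree approximations interpolate between mean field theory and exact inference. We ask what Kullback-Leibler error they can guarantee for targets with a given structure, $q$ states per variable and potentials of unrestricted strength. With clusters of at most $k$ variables, the answer for large $q$ is $\tau_k\log q$, where $\tau_k$ is the least number of variables whose removal leaves treewidth below $k$. The correction is $O(\log\log q)$ per variable on targets of bounded degree. To leading order, therefore, no choice of clusters and adaptive potentials has a better worst case than clamping a cutset. For fully connected Boltzmann machines with $n$ units, we prove a worst-case error of at least $(\sqrt n-\sqrt k)^2\log 2-O(n^{3/4})$. When the junction tree is prescribed, the coefficient of $\log q$ is given by a coding capacity. Whether removing one variable from one cluster changes this coefficient is undecidable.

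## 1 INTRODUCTION

The junction tree algorithm computes the marginals of a graphical model at a cost that is exponential in the size of its largest cluster (Lauritzen and Spiegelhalter, 1988). When this is too expensive, variational methods replace the target $P$ by a tractable distribution $Q$, chosen to minimise the Kullback-Leibler (KL) divergence. Mean field theory takes $Q$ to be a product. Saul and Jordan (1996) proposed to keep a tractable part of $P$ as well.

Wiegerinck (2000) allowed $Q$ to have arbitrary overlapping clusters with adaptive potentials, and showed that the resulting scheme has mean field theory and exact inference as its two extremes. He gave sufficient conditions under which structure in $Q$ is redundant, and an example in which adaptive potentials do better than potentials copied from $P$. He left open how to choose the structure of $Q$ so as to balance error against complexity.

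Later work has studied the cost of the updates (Geiger et al., 2006; Bouchard-Côté and Jordan, 2009). Concerning accuracy, the error of disjoint clusters has been bounded by the strength of the potentials that are cut (Xing et al., 2004). Clamping a variable and summing over its values is known never to harm mean field (Weller and Domke, 2016). The closest lower bound that we know is due to Jain et al. (2018): a class closed under products and conditioning which misses some Ising model has error $\Omega(n)$ on disjoint copies of that model. This covers any fixed cluster size. It gives no explicit constant, however, and does not address a given target graph or growing clusters. For exact representations, sharp bounds in terms of treewidth are available (Schoell and Vinall-Smeeth, 2026).

In this paper, we determine the worst-case error for every target structure and every cluster size, to leading order in the number of states per variable. The worst case is over potentials of any strength. In section 2 we relate the error to a counting problem. In section 3 we prove the main result, that clamping a smallest cutset is optimal in this sense. In section 4 we treat fully connected Boltzmann machines. In section 5 we express the leading worst-case error of a prescribed junction tree as a coding capacity. In section 6 we deduce that no algorithm recognises all simplifications that preserve this leading term.

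## 2 VARIATIONAL FRAMEWORK

### 2.1 TARGETS

The variables are indexed by a set $V$ of size $n$ and take values in $\mathbb Z_q$, $q\ge2$. We write $x_A$ for the restriction of a configuration $x$ to $A\subseteq V$. A *target structure* $\mathcal D$ is a nonempty family of nonempty subsets of $V$. Its targets are the distributions

$$P(x)\propto\prod_{i\in V}\Psi_i(x_i)\prod_{d\in\mathcal D}\Psi_d(x_d)$$

with strictly positive potentials. Let $r$ be the largest size of a cluster $d\in\mathcal D$, and $\Delta$ the largest number of these clusters that contain any one variable. The graph of a family of clusters joins two variables whenever they share a cluster. Logarithms are natural unless indicated otherwise.

### 2.2 APPROXIMATIONS

A *junction tree* $\mathcal C$ is a tree whose nodes are clusters $c\subseteq V$, such that each variable occurs in a nonempty connected set of nodes. We say that it has *size* $k$ if no cluster has more than $k$ variables. The *separator* $s$ of a link is the intersection of its two clusters. The approximating distributions are

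$$Q(x)\propto\prod_{c\in\mathcal C}\Phi_c(x_c),\qquad \Phi_c\ge0. \tag{1}$$

Equivalently, $Q(x)\prod_sQ(x_s)=\prod_cQ(x_c)$ for all $x$, so this class is compact. Junction trees of size $k$ include every undirected or directed approximation whose (moral) graph has treewidth below $k$.

With $D(Q,P)=\sum_xQ(x)\log (Q(x)/P(x))$, the error and the worst-case error are

$$\varepsilon(P,\mathcal C)=\min_Q D(Q,P),\qquad E_q(\mathcal D,\mathcal C)=\sup_P\varepsilon(P,\mathcal C).$$

These refer to the global optimum. Lower bounds on them hold for any optimisation procedure.

### 2.3 LOCAL SETS AND CODES

A set $S\subseteq\mathbb Z_q^V$ is *local* for $\mathcal C$ if it is defined by one condition on $x_c$ for each cluster $c$. The support of (1) is local.

Cutting a link with separator $s$ divides the tree into two sides, whose variable sets satisfy $V_1\cap V_2=s$. If two points $x,x'$ of a local set agree on $s$, then the configuration equal to $x$ on $V_1$ and to $x'$ on $V_2$ also belongs to the set. We refer to this as *splicing*.

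Lower bounds will come from nearly hard constraints.

**Lemma 1.** *Let $v\ge0$ be a sum of functions of single variables and of clusters of $\mathcal D$, with nonempty zero set $R$. Put $P_\lambda\propto e^{-\lambda v}$. For every $\delta>0$ there is a finite $\lambda$ such that, for all junction trees $\mathcal C$,*

$$\varepsilon(P_\lambda,\mathcal C)\ge\log|R|-\log\max\{|S|:S\subseteq R\text{ is local for }\mathcal C\}-\delta .$$

*Proof.* Both sides depend only on the set of clusters. There are finitely many such sets, so it suffices to prove the bound for a fixed $\mathcal C$ and all large $\lambda$. Writing $H$ for entropy and $\langle\cdot\rangle$ for the average under $Q$, we have

$$D(Q,P_\lambda)\ge-H(Q)+\lambda\langle v\rangle+\log|R|.$$

A point mass in $R$ has divergence at most $n\log q$. The optimal $Q_\lambda$ therefore satisfies $\lambda\langle v\rangle\le2n\log q$. As $\lambda\to\infty$, every limit point of $Q_\lambda$ has the form (1) and has a support $S\subseteq R$. Its entropy is at most $\log|S|$, and the claim follows from continuity of $H$. ∎

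For upper bounds, we call a nonempty local set $S$ a *code* if for every $d\in\mathcal D$ there is a cluster $c\in\mathcal C$ such that $x_d$ is a function of $x_c$ on $S$.

**Lemma 2.** *If $S$ is a code, then $\varepsilon(P,\mathcal C)\le n\log q-\log|S|$ for every target $P$.*

*Proof.* The average of $P(S+a)$ over $a\in\mathbb Z_q^V$ is $|S|/q^n$. Choose a translate with at least this probability, and let $Q=P(\,\cdot\mid S+a)$. The translate is again a code, so on it each $\Psi_d$ is a function of one cluster of $\mathcal C$. Hence $Q$ has the form (1), and $D(Q,P)=-\log P(S+a)$. ∎

As an example, let $P$ be a pairwise model on a triangle, and let $\mathcal C$ have clusters $\{1,2\}$ and $\{2,3\}$. The set $x_1=x_2$ is a code, on which the omitted potential $\Psi_{13}$ becomes a function of $(x_2,x_3)$. This is the mechanism of Wiegerinck's example, in which a hard coupling makes the adaptive weight $w_{13}+w_{23}$ better than the copy $w_{23}$.

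## 3 THE BEST STRUCTURE OF A GIVEN SIZE

We call $A\subseteq V$ a *$k$-cutset* if there is a junction tree of size $k$ on $V\setminus A$ such that each $d\setminus A$, $d\in\mathcal D$, lies in one of its clusters. Equivalently, deleting $A$ from the target graph leaves treewidth below $k$. Such sets are familiar from conditioning methods (Pearl, 1988; Bidyuk and Dechter, 2004). Let $\tau_k$ be the least size of a $k$-cutset, and put

$$\eta=\log(110\,\Delta^2r\log q).$$

**Theorem 1.** *Fix a target structure $\mathcal D$ and $q\ge2$.*

*(a) For every $k\ge1$ there is a junction tree $\mathcal C$ of size $k$ such that $\varepsilon(P,\mathcal C)\le\tau_k\log q$ for all targets $P$.*

*(b) There is a single target $P$ such that, for every $k\ge1$ and every junction tree $\mathcal C$ of size $k$,*

$$\varepsilon(P,\mathcal C)\ge\tau_k\log q-n\eta .$$

For (a), take a smallest $k$-cutset $A$ and its junction tree, and attach the variables of $A$ as singleton clusters. The set $x_A=0$ is a code with $q^{n-\tau_k}$ points, so Lemma 2 applies. The resulting approximation is $P(\,\cdot\mid x_A=a)$. It consists of the target potentials with the value $a$ substituted.

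In (b), the tree may be chosen after $P$ is known, and may have any relation to the target graph. The difficulty is that it can convey the value of a variable, in encoded form, to clusters that do not contain that variable. We first construct a target for which $Q$ has to convey every interaction to some cluster. We then show that no way of doing so is substantially cheaper than a cutset.

### 3.1 THE TARGET

Put $t=\lceil8\Delta r\log q\rceil$, so that $t\ge6$. A *rectangle* in $\mathbb Z_q^d$ is a set $F'\times F''$, where $d$ is partitioned into nonempty parts $d',d''$, and $F'\subseteq\mathbb Z_q^{d'}$ and $F''\subseteq\mathbb Z_q^{d''}$ have $t$ elements each. Random constraints without rectangles are a standard source of lower bounds for exact representations; see e.g. (Berkholz and Vinall-Smeeth, 2023).

**Lemma 3.** *There are sets $R_d\subseteq\mathbb Z_q^d$ without rectangles such that $R=\{x:x_d\in R_d\text{ for all }d\in\mathcal D\}$ has at least $(q/2)^n$ points.*

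*Proof.* Delete each element of $\mathbb Z_q^d$ independently with probability $1/(4\Delta)$. There are at most $2^rq^{rt}$ rectangles. Each survives with probability at most $e^{-t^2/(4\Delta)}\le q^{-2rt}$, so the probability that any survives is below $1/2$. By Markov's inequality, the deleted fraction exceeds $1/(2\Delta)$ with probability at most $1/2$. Hence some set without rectangles has density at least $1-1/(2\Delta)$.

Let $R_d$ be a uniformly random translate of this set, independently for each $d$. Translation creates no rectangles. Since $|\mathcal D|\le n\Delta$, each $x$ lies in $R$ with probability at least $(1-1/(2\Delta))^{n\Delta}\ge2^{-n}$. Some choice of translates therefore gives the stated size. ∎

We fix these sets. The target will be $P_\lambda$, with $v(x)$ the number of $d$ for which $x_d\notin R_d$.

### 3.2 RESOLVED POINTS

We will use a random isolation step, in the spirit of (Valiant and Vazirani, 1986).

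**Lemma 4.** *Let $S$ be a finite set of configurations of $n$ variables, and let $\ell\ge2$. For each $x\in S$ and each variable $j$, let $\Lambda_j(x)$ be a set of at most $\ell$ values that contains $x_j$. Then there are sets $Y_j$ such that at least $|S|/(e\ell)^n$ points $x\in S$ satisfy $\Lambda_j(x)\cap Y_j=\{x_j\}$ for all $j$.*

*Proof.* Put each value in each $Y_j$ independently with probability $1/\ell$. A given $x$ satisfies the condition at $j$ with probability at least $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(e\ell)$. These events are independent for different $j$. Now take expectations. ∎

For a set $S'$, a point $x\in S'$ and $T\subseteq V$, define the closure

$$\operatorname{cl}_x(T)=\{j\in V:\ x'_j=x_j\text{ for all }x'\in S'\text{ with }x'_T=x_T\}.$$

It consists of the variables that $x_T$ determines within $S'$. Clearly $T\subseteq\operatorname{cl}_x(T)$, and

$$U\subseteq\operatorname{cl}_x(T)\quad\Longrightarrow\quad\operatorname{cl}_x(U)\subseteq\operatorname{cl}_x(T). \tag{2}$$

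We call $x$ *resolved* in $S'$ if each $d\in\mathcal D$ is contained in $\operatorname{cl}_x(c)$ for some $c\in\mathcal C$.

**Lemma 5.** *Every local set $S\subseteq R$ has a local subset $S'$ in which at least $|S|/(e\Delta t)^n$ points are resolved.*

*Proof.* Fix $x\in S$ and $d\in\mathcal D$. For a link with separator $s$ and sides $V_1,V_2$, let $F=\{x'\in S:x'_s=x_s\}$. Call side $i$ *small* if $F$ has fewer than $t$ distinct restrictions to $d\cap V_i$.

At least one side is small. Otherwise, since $x_s$ is fixed, $F$ has at least $t$ restrictions to each of $d\cap V_1$ and $d\setminus V_1$. Splicing then produces a rectangle in $R_d$.

Direct every link away from a small side. A finite directed tree has a node $c$ without outgoing links. Each $j\in d$ lies in $c$, or on the far side of a link at $c$, and that side is small. Fixing $x_c$ fixes the separator of that link. Consequently, for all $j\in d$, the set

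$$\{x'_j:\ x'\in S,\ x'_c=x_c\} \tag{3}$$

has fewer than $t$ elements. Write $c(x,d)$ for this cluster.

Let $\Lambda_j(x)$ be the union of $\{x_j\}$ and the sets (3) for all $d\ni j$. Apply Lemma 4 with $\ell=\Delta t$, and put $S'=S\cap\prod_jY_j$. This set is local. Let $x$ be one of the points provided by the lemma, so that $x\in S'$. If $x'\in S'$ agrees with $x$ on $c(x,d)$, then $x'_j\in\Lambda_j(x)\cap Y_j=\{x_j\}$ for all $j\in d$. Thus $x$ is resolved. ∎

### 3.3 FROM RESOLVED POINTS TO CUTSETS

The next lemma is the central step. It replaces the variables in each cluster by those members of a smallest determining set that the cluster encodes.

**Lemma 6.** *If $S'$ is local for a junction tree of size $k$, then at most $2^nq^{n-\tau_k}$ points are resolved in $S'$.*

*Proof.* Let $x$ be resolved. Choose a set $B=B(x)$ of minimum cardinality with $\operatorname{cl}_x(B)=V$. On the same tree, replace each cluster $c$ by

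$$b_c=B\cap\operatorname{cl}_x(c).$$

We check that the new clusters exhibit $V\setminus B$ as a $k$-cutset.

*Size.* The closure of $(B\setminus b_c)\cup c$ contains $B$, so by (2) it is $V$. Minimality of $B$ gives $|B|\le|B|-|b_c|+|c|$. Hence $|b_c|\le k$.

*Covering.* Each $j\in B$ lies in some cluster $c$, and then in $b_c$. Each $d\cap B$ lies in some $b_c$, because $x$ is resolved.

*Connectedness.* Fix $j\in B$ and a cluster $c_0\ni j$. Suppose that $j\in b_c$, and let $c'\ne c$ be a node on the path from $c_0$ to $c$. Take any $x'\in S'$ that agrees with $x$ on $c'$. Splice at the link that leaves $c'$ towards $c$, using $x'$ on the side of $c_0$ and $x$ on the side of $c$. The resulting point $x''\in S'$ has $x''_c=x_c$, so $x''_j=x_j$. It also has $x''_j=x'_j$, because $j\in c_0$. Hence $j\in b_{c'}$. The new clusters containing $j$ therefore form a connected set.

It follows that $|B(x)|\le n-\tau_k$. The map $x\mapsto(B(x),x_{B(x)})$ is injective, since $x_{B(x)}$ determines $x$ within $S'$. It takes at most $2^nq^{n-\tau_k}$ values. ∎

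*Proof of Theorem 1(b).* By Lemmas 5 and 6, a set $S\subseteq R$ that is local for a tree of size $k$ has at most $(2e\Delta t)^nq^{n-\tau_k}$ points. Lemmas 1 and 3 give

$$\varepsilon(P_\lambda,\mathcal C)\ge\tau_k\log q-n\log(4e\Delta t)-\delta$$

simultaneously for all $k$ and all $\mathcal C$ of size $k$. Since $4e\Delta t\le103\,\Delta^2r\log q$, it suffices to take $\delta=\log(110/103)$. ∎

### 3.4 EXAMPLES

For mean field theory, $\tau_1$ is the vertex cover number of the target graph. For trees, $\tau_2$ is the size of a smallest feedback vertex set.

Suppose that exact inference uses clusters of size $w$, and let $k<w$. Colour the variables with $w$ colours so that no colour repeats within such a cluster. The $w-k$ smallest colour classes form a $k$-cutset, so $\tau_k\le(1-k/w)n$. Equality holds for pairwise targets that consist of disjoint fully connected blocks of $w$ variables. Over all targets of treewidth below $w$, the worst error per variable of the best structure is thus

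$$\left(1-\frac kw\right)\log q,$$

up to $\log(220\,w^2\log q)$. To leading order, it falls linearly in $k$ from mean field theory to exact inference.

The argument also covers mixtures of $L\le q^{\tau_k}$ distributions, each with its own junction tree of size $k$. This class is compact, and the support of a member is a union of at most $L$ local sets. The proof of Lemma 1 therefore gives a target with error at least $\tau_k\log q-\log L-n\eta$. Conditioning on the $L$ most probable values of the cutset achieves $\tau_k\log q-\log L$.

## 4 BOLTZMANN MACHINES

For binary variables, the term $n\eta$ makes Theorem 1(b) vacuous. In this section we give a separate bound for fully connected Boltzmann machines. For these, clamping guarantees an error of at most $(n-k)\log2$.

**Theorem 2.** *For all $1\le k\le n$ there is a Boltzmann machine $P$ with $n$ units such that every junction tree $\mathcal C$ of size $k$ has*

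$$\varepsilon(P,\mathcal C)\ge(\sqrt n-\sqrt k)^2\log2-O(n^{3/4}).$$

*The implied constant is absolute.*

We use the following fact (Knauer and Ueckerdt, 2023, Proposition 8). For each integer $K\ge1$, a graph with $n$ vertices and treewidth below $k$ has a set of at most $nk/(K+k)$ vertices whose removal leaves components of at most $K$ vertices.

*Proof.* Put $K=\lceil\sqrt{nk}-k+n^{3/4}\rceil$ and $h=\lceil2\sqrt n\rceil$. We may assume that $n$ is large, so that $K\le n$. Choose a prime $p$ between $2^{K+h}$ and $2^{K+h+1}$. We first find $a_1,\dots,a_n\in\{0,\dots,p-1\}$ with the following property:

(∗) For every $Z\subseteq V$ with $|Z|\le K$, at most $2^h$ vectors $x_Z\in\{0,1\}^Z$ give the same value of $\sum_{i\in Z}a_ix_i$.

An affine subspace of $\mathbb F_p^Z$ of dimension $u$ contains at most $2^u$ binary vectors, since its points are determined by $u$ coordinates (cf. Odlyzko, 1988). If (∗) fails, then some $h+1$ binary vectors that are affinely independent over $\mathbb F_p$ have equal sums. For given vectors and independent uniform $a_i$, this has probability at most $p^{-h}$. The total failure probability is at most

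$$2^n\,2^{K(h+1)}p^{-h}\le2^{n+K-h^2}<1.$$

Fix $a$ satisfying (∗). The sum $\sum_ia_ix_i$ takes at most $np$ integer values. Let $b$ be the most frequent one, and put $v(x)=(\sum_ia_ix_i-b)^2$. Then $P_\lambda\propto e^{-\lambda v}$ is a Boltzmann machine, and the zero set $R$ of $v$ satisfies

$$\log_2|R|\ge n-\log_2(np)\ge n-\sqrt{nk}+k-O(n^{3/4}). \tag{4}$$

Let $S\subseteq R$ be local for $\mathcal C$. Apply the cited fact to the graph of $\mathcal C$, and call the removed set $A$. Merge the remaining components into groups of at most $K$ variables, until at most one group has size $K/2$ or less. There are then at most $2n/K+1$ groups, and every cluster meets at most one of them.

Suppose that $x,x'\in S$ agree on $A$, and let $Z$ be a group. Replacing $x_Z$ by $x'_Z$ in $x$ gives a point of $S$, because each cluster sees either $x$ or $x'$. So $x_Z$ and $x'_Z$ have the same weighted sum. By (∗), each group has at most $2^h$ possible values once $x_A$ is fixed. Therefore

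$$\log_2|S|\le\frac{nk}{K+k}+h\left(\frac{2n}K+1\right)\le\sqrt{nk}+O(n^{3/4}). \tag{5}$$

The theorem follows from (4), (5) and Lemma 1. ∎

In particular, for any $k=o(n)$ the worst-case error is $(1-o(1))\,n\log2$. Asymptotically this is no better than the guarantee of a point mass at the mode.

## 5 PRESCRIBED STRUCTURES

We now fix both $\mathcal D$ and $\mathcal C$. Let $m$ be the number of nodes of $\mathcal C$, and let $M_q$ be the largest size of a code. The next result shows that Lemma 2 accounts for everything that $\mathcal C$ can guarantee, to leading order.

**Theorem 3.** *For every $\mathcal D$, $\mathcal C$ and $q\ge2$,*

$$0\le n\log q-\log M_q-E_q(\mathcal D,\mathcal C)\le n\eta+|\mathcal D|\log m .$$

*The error rate $\rho(\mathcal D,\mathcal C)=\lim_{q\to\infty}E_q(\mathcal D,\mathcal C)/\log q$ exists, and equals $n-\sup_q\log_qM_q$.*

*Proof.* The first inequality is Lemma 2. For the second, take $R$ from Lemma 3, a local $S\subseteq R$, and $S'$ from Lemma 5. For each map $\sigma:\mathcal D\to\mathcal C$, let

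$$S_\sigma=\{x\in S':\ d\subseteq\operatorname{cl}_x(\sigma(d))\text{ for all }d\}.$$

Since $\operatorname{cl}_x(c)$ depends on $x$ only through $x_c$, this set is local. If it is nonempty, it is a code. The sets $S_\sigma$ cover the resolved points, so $|S|\le(e\Delta t)^nm^{|\mathcal D|}M_q$. Lemma 1 gives the inequality.

Let $M_q^\sigma$ be the largest size of a code in which each $x_d$ is a function of $x_{\sigma(d)}$. This quantity is nondecreasing in $q$, and products of codes give $M^\sigma_{qq'}\ge M^\sigma_qM^\sigma_{q'}$. For $q_0^u\le q<q_0^{u+1}$, it follows that

$$\log_qM_q^\sigma\ge\frac u{u+1}\log_{q_0}M^\sigma_{q_0}.$$

Thus $\log_qM^\sigma_q$ converges to its supremum. Taking the maximum over the finitely many $\sigma$ completes the proof. ∎

For one family of structures, an exact formula holds at every $q$. Start with a junction tree $\mathcal C_0$ on a set $W$, and a list of *demands* $T\to j$. Here $j\in W$, and $T$ is contained in a cluster of $\mathcal C_0$. For each demand, introduce a new variable $y$, attach a leaf $T\cup\{y\}$ to such a cluster, and include $\{j,y\}$ in the target structure. This defines $\mathcal C$ and $\mathcal D$. The target graph is a forest of stars.

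A set *meets* the demand $T\to j$ if $x_j$ is a function of $x_T$ on it. Let $N_q$ be the largest size of a subset of $\mathbb Z_q^W$ that is local for $\mathcal C_0$ and meets all demands.

**Lemma 7.** *For these structures, $E_q(\mathcal D,\mathcal C)=|W|\log q-\log N_q$ for every $q\ge2$.*

*Proof.* Take a set attaining $N_q$, and let the new variables range freely. This gives a code, and Lemma 2 gives the upper bound.

For the lower bound, let $v$ count the demands for which $x_y\ne x_j$. Its zero set $R$ projects bijectively onto $\mathbb Z_q^W$. Let $S\subseteq R$ be local for $\mathcal C$. Its projection is local for $\mathcal C_0$, because the existence of an allowed value of $x_y$ is a condition on $x_T$.

If $x,x'\in S$ agree on $T$, splicing at the leaf allows us to replace $x_y$ by $x'_y$. The result lies in $R$, so $x_j=x'_y=x'_j$. The projection therefore meets all demands, and $|S|\le N_q$. Now apply Lemma 1. ∎

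For example, let $\mathcal C_0$ be the single cluster $W$, with demands $W\setminus\{j\}\to j$ for all $j\in W$. The target consists of $|W|$ independent pairs, and none of its edges occurs in the graph of $\mathcal C$. The set $\sum_jx_j=0$ meets the demands, so $N_q=q^{|W|-1}$ and the worst-case error is $\log q$. With the demands $\emptyset\to j$ instead, it is $|W|\log q$. Even for Boltzmann machines, edges absent from $P$ can thus reduce the worst-case error by a factor of $n/2$.

More generally, keep $\mathcal C_0=\{W\}$, and demand each $j$ from its in-neighbours in a directed graph. Then $\log_qN_q$ is the guessing number of that graph (Riis, 2007). By a known duality, $\rho$ is the corresponding index coding rate (Mazumdar, 2015); the use of translates in Lemma 2 is borrowed from that setting. The undirected five-cycle has asymptotic guessing number $5/2$ (Christofides and Markström, 2011), so $\rho$ need not be an integer.

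## 6 REDUNDANT STRUCTURE

One would like rules that identify, in advance, every simplification of $\mathcal C$ that leaves its error rate unchanged. We show that no algorithm does this, even for small clusters.

**Theorem 4.** *The following problem is undecidable. We are given a pairwise structure $\mathcal D$ whose graph is a forest, a junction tree $\mathcal C$ of size 7, and a junction tree $\mathcal C'$ obtained by removing one variable from one cluster of $\mathcal C$. Is $\rho(\mathcal D,\mathcal C')=\rho(\mathcal D,\mathcal C)$?*

A finite matroid on $U$ is *almost entropic* if its rank function $\operatorname{rk}$ is a limit of functions $A\mapsto H(X_A)$, for finitely valued random variables $(X_u)_{u\in U}$. Such limits form a cone (Zhang and Yeung, 1997), so the base of the logarithm is immaterial. Yashfe (2025) proved that no algorithm decides whether a matroid is almost entropic. The matroids in his reduction, the partial Dowling geometries of his Construction 24, have rank three.

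An undecidable threshold problem is also known for index coding (arXiv:2612.24918, Theorem 9), but translating it directly would require an unbounded cluster. We instead encode a matroid by demands, following the idea of (Dougherty et al., 2007). The passage between entropies and functional dependencies is similar to that in (Gogacz and Toruńczyk, 2017).

*Proof.* Take a matroid of rank three on $U$, with a basis $B$. Call $S\subseteq\mathbb Z_q^U$ a *solution* if it meets $I\to u$ for every independent set $I$ and every $u$ in the span of $I$. A solution has at most $q^3$ points.

*The structures.* For each independent $I$, introduce a set of copies $I^*=\{(I,u):u\in I\}$. Let $W$ consist of $U$ and all the copies. The tree $\mathcal C_0$ has root $B$. Its children are $B\cup\{u\}$ for $u\in U\setminus B$, and $B\cup I^*$ for each independent $I$. The demands are

$$B\to j\quad(j\in W\setminus B),\qquad\{u\}\to(I,u)\quad(u\in I),\qquad I^*\to u\quad(u\in\operatorname{span}I).$$

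A set meeting these demands is automatically local, since $x_B$ determines every variable and $B$ lies in every cluster. It projects injectively onto a solution. Conversely, a solution extends to such a set by $x_{(I,u)}=x_u$. Hence $N_q$ is the largest size of a solution. Let $\mathcal D$ and $\mathcal C^-$ be the structures of Lemma 7. We claim that

$$\rho(\mathcal D,\mathcal C^-)=|W|-3\quad\Longleftrightarrow\quad\text{the matroid is almost entropic.} \tag{6}$$

By Lemma 7, the left side says that $\log_qN_q\to3$.

*From solutions to entropies.* Suppose that $\log_qN_q\to3$. Let $X$ be uniform on a largest solution, and put $f_q(A)=H(X_A)/\log q$. If $I$ is a basis of $A$, then $f_q(A)=f_q(I)\le|I|$. Extending $I$ to a basis of $U$ gives $f_q(U)\le f_q(I)+3-|I|$. Thus

$$\operatorname{rk}(A)-(3-\log_qN_q)\le f_q(A)\le\operatorname{rk}(A),$$

and the matroid is almost entropic.

*From entropies to solutions.* Suppose that the matroid is almost entropic. Given $\delta>0$, choose $X$ with rational probabilities and $|H(X_A)-\operatorname{rk}(A)|<\delta$ for all $A$. Let $\nu$ be a large multiple of the denominators, and let $S$ consist of all sequences of $\nu$ outcomes with exactly the distribution of $X$. We regard coordinate $u$ as a word of length $\nu$.

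The projection $S_A$ has $\exp(\nu H(X_A)+o(\nu))$ elements. An alphabet of size $q=\lceil e^{(1+2\delta)\nu}\rceil$ therefore suffices for each coordinate. By symmetry under permutations of the $\nu$ positions, the fibres of $S_{I\cup\{u\}}\to S_I$ all have the same size. If $I$ spans $u$, this size is at most $\exp(2\delta\nu+o(\nu))$.

Let $\Lambda_u(x)$ contain the values $x'_u$ of all $x'\in S$ that agree with $x$ on some independent set spanning $u$. For large $\nu$ it has at most $e^{3\delta\nu}$ elements. The points provided by Lemma 4 form a solution: if two of them, $x$ and $x'$, agree on such a set, then $x'_u\in\Lambda_u(x)\cap Y_u=\{x_u\}$. Consequently,

$$\log N_q\ge\nu(3-\delta-3\delta|U|)-o(\nu).$$

The limit of $\log_qN_q$ exists by Theorem 3 and Lemma 7. Letting $\nu\to\infty$ and then $\delta\to0$ shows that it is 3. This proves (6).

*Single removals.* Define $\mathcal C^+$ by adding $B$ to each leaf $T\cup\{y\}$ of $\mathcal C^-$. This replaces each demand $T\to j$ by $T\cup B\to j$, and leaves $\mathcal D$ unchanged. The clusters have at most $3+3+1=7$ variables. The new demands are met by the local set in which $x_B$ is arbitrary and all other variables are zero. They still force $x_B$ to determine all of $x_W$. Hence $\rho(\mathcal D,\mathcal C^+)=|W|-3$.

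Remove the added variables from the leaves one at a time. This gives a finite chain of junction trees from $\mathcal C^+$ to $\mathcal C^-$, along which $\rho$ cannot decrease. By (6), the matroid is almost entropic exactly when no step changes $\rho$. An algorithm for the stated problem would thus contradict Yashfe's theorem. ∎

## 7 DISCUSSION

We have answered the question of how to choose the approximating structure, in the worst case and for large state spaces. For every target structure,

$$\min_{\mathcal C\text{ of size }k}\rho(\mathcal D,\mathcal C)=\tau_k .$$

The individual rates on the left are coding capacities, which can be fractional and cannot in general be compared by an algorithm. Their minimum is an ordinary graph parameter. It is attained by clamping a cutset and copying the target potentials, so existing methods for finding small cutsets apply.

The results have limits. The lower bounds use nearly deterministic potentials, whose strength we have not bounded, and adaptive potentials may do much better on a particular target. The upper bounds concern the best member of the class, which may be hard to find. Theorem 1(b) is informative only when $\tau_k\log q$ exceeds $n\eta$. Theorem 4 concerns the error rate, and does not settle whether one can decide that two structures are equally accurate for each individual target.

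For Boltzmann machines with $k=\alpha n$, the worst error per unit of the best structure lies asymptotically between $(1-\sqrt\alpha)^2\log2$ and $(1-\alpha)\log2$. Its exact value remains open.
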